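# The Price of Filter-wise Training: Lottery Tickets of Shallow CNNs under Noisy LoFT

Claude

*Autonomous unpublished manuscript*

## Abstract

LoFT (Wang et al., 2022) pretrains a convolutional neural network (CNN) by splitting its $m$ filters among $S$ workers, and then keeps the filters of largest norm. It was conjectured to preserve the winning ticket.

We determine which ticket LoFT produces for a one-hidden-layer ReLU CNN with both layers trained, squared loss and weight decay. Training is modeled by a small-step diffusion with isotropic noise at temperature $\Theta(1/m)$, run for a sufficiently long polynomial time. The data are fixed, $m\to\infty$, and $2\le S=m^{s+o(1)}$ with $s<1$. Whenever an explicit part of the learned function, the *condensate*, is nonzero, recovering it by pruning takes $\Theta(\sqrt{Sm/\log m})$ filters. Under a nondegeneracy condition we obtain the exact constant and the shape of the top of the filter ranking. Under the same condition, full-network training needs only a constant number of filters. On an explicit dataset, two filters suffice after full-network training, while LoFT's top $m^{1/2-\eta}$ filters fail even after unlimited gradient-flow fine-tuning. Within the model, a communication-free correction removes the gap.

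## 1 Introduction

The Lottery Ticket Hypothesis (Frankle and Carbin, 2019) suggests that a large network is useful mainly because of a small subnetwork inside it. Finding that subnetwork normally requires training the large network. LoFT (Wang et al., 2022) avoids this: it trains disjoint sets of filters on separate workers, reshuffles them periodically, and finally prunes by filter norm.

Wang et al. conjecture that the important filters survive this procedure. They propose using it on networks too wide for one device, and ask how the outcome scales with the number of workers. Their theorem bounds the distance between LoFT and gradient descent in the kernel regime. There the filters barely move, so the theorem says little about a ranking created by learning. We therefore ask:

> *When training decides which filters become large, how many of LoFT's top filters must be kept?*

**Our approach and contributions.** Two weak effects decide the ranking. ReLU kinks make it entropically costly to hold several copies of a feature, which favors one large filter. Filter-wise partition penalizes large filters, which favors many small ones. We compute the balance in the diffusion model of Section 4.

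- For every dataset with a nonzero condensate, the smallest ticket that recovers it has order $\sqrt{Sm/\log m}$ (Theorem 1).
- Under a nondegeneracy condition, we find the exponent of the number of copies of each feature at each height of the ranking. This gives the rank at which the last feature first appears (Theorem 2).
- On an explicit dataset, gradient-flow fine-tuning cannot lower the exponent of the ticket size (Theorem 3).
- These equilibrium statements hold after a pretraining time polynomial in $m$ (Theorem 4).

## 2 Preliminaries

Image $i\in[n]$ has patches $\mathbf x_i^{(1)},\dots,\mathbf x_i^{(p)}\in\mathbb R^d$ and label $y_i$. A filter with its output weight is $\theta=(a,w)\in\mathbb R^{1+d}$. With $\sigma$ the ReLU and sum pooling, set
$$\psi(w)_i=\sum_{j=1}^p\sigma(\langle w,\mathbf x_i^{(j)}\rangle),\qquad \phi(\theta)=a\psi(w),\qquad f(\Theta)=\sum_{r=1}^m\phi(\theta_r).$$
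For $\lambda>0$, the training objective is
$$F(\Theta)=\tfrac12\|f(\Theta)-y\|^2+\tfrac\lambda2\sum_r\|\theta_r\|^2 .$$
Let $F^\star$ be its infimum over all widths. The *top-$k$ ticket* consists of the $k$ filters with the largest $\|w_r\|$, with their pretrained weights.

A parameter $\rho>0$ sets the noise temperature $\lambda\rho/m$, which is the mean-field scaling. The data, $\lambda$ and $\rho$ stay fixed as $m\to\infty$. Random limits are in probability, and "w.h.p." means with probability tending to one.

## 3 Identifying the Winning Ticket

### 3.1 Which filters can become large?

Let $\mathcal K=\{q\in\mathbb R^n:|\langle q,\psi(w)\rangle|\le\|w\|\ \text{for all }w\}$, and define
$$U_q(\theta)=\tfrac12\|\theta\|^2-\langle q,\phi(\theta)\rangle,\qquad \Lambda(q)=\log\mathbb E_{\theta\sim\mathcal N(0,I)}\,e^{\langle q,\phi(\theta)\rangle}.$$
Let $q$ be the unique maximizer over $\mathcal K$ of
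$$\langle q,y\rangle-\tfrac\lambda2\|q\|^2-\rho\Lambda(q).\tag{1}$$

A *prototype* is a filter $e=(a_e,w_e)$ with $|a_e|=\|w_e\|=1$ and $\langle q,\phi(e)\rangle=1$. Write $z_e=\phi(e)$. Its *order* $c_e$ is the local codimension at $w_e$ of the polyhedral set
$$\{w:a_e\langle q,\psi(w)\rangle=\langle w_e,w\rangle\}.$$
Informally, $c_e$ counts the independent patches that $e$ holds at the kink of the ReLU.

### 3.2 What should a ticket recover?

Let $\nu$ be the probability law proportional to $e^{-U_q}$, and set
$$b=\mathbb E_\nu\phi,\qquad h=y-\lambda q-\rho b.$$
The term $\rho b$ is the joint output of the many filters that stay at the noise level. We call $h$ the *condensate*.

**Proposition 1.** *For every dataset, $\mathbb E_\nu\|\theta\|^2<\infty$. There are finitely many prototypes, and each has order at least $4$. The set*
$$\mathcal M=\Big\{M\ge0:\sum_eM_ez_e=h\Big\}$$
*is nonempty and compact. Any network with output $h$ and $\frac12\sum_r\|\theta_r\|^2=\langle q,h\rangle$ satisfies*
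$$F\le F^\star+\tfrac12\rho^2\|b\|^2 .$$
*If all prototypes of the noiseless problem, which is (1) without its last term, have order at least $4$, then $b$ stays bounded as $\rho\to0$.*

We say that a ticket *recovers the condensate* if its output tends to $h$ and half its squared norm tends to $\langle q,h\rangle$. Under the last condition of Proposition 1, such a ticket is within $O(\rho^2)$ of the global optimum before any fine-tuning.

## 4 The LoFT Dynamics

One round consists of three steps.

1. Assign each filter independently to a uniformly random worker.
2. The worker holding the set $I$ takes a small noisy gradient step on
$$\tfrac1{2S}\Big\|S\sum_{r\in I}\phi(\theta_r)-y\Big\|^2+\tfrac\lambda2\sum_{r\in I}\|\theta_r\|^2.$$
3. Return the filters to their places in the full network.

The factor $S$ makes the full network the average of the subnetworks. Two filters share a worker with probability $1/S$, so the expected update is a gradient step on
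$$F_S(\Theta)=F(\Theta)+\tfrac{S-1}2\sum_r\|\phi(\theta_r)\|^2 .$$
This is the familiar dropout penalty (Mianjy et al., 2018). Our model of LoFT is the corresponding diffusion
$$d\Theta=-\nabla F_S(\Theta)\,dt+\sqrt{2\lambda\rho/m}\;dW.\tag{2}$$
It is reversible with respect to $\pi_S\propto\exp(-mF_S/(\lambda\rho))$. Full-network training is the case $S=1$. We take (2) as the model and do not analyze discretization error.

**Corrected LoFT.** Each worker can subtract $\frac{S-1}2\sum_{r\in I}\|\phi(\theta_r)\|^2$ from its loss, using only its own filters. The expected update is then a gradient step on $F$, so the model becomes (2) with $S=1$.

## 5 Theoretical Result

**Assumption 1** (Workers and data). *$2\le S=m^{s+o(1)}$ for some $s\in[0,1)$, and $h\ne0$.*

Define
$$k_m=\sqrt{\frac{(S-1)\,m}{\lambda\rho\log(m/S)}},\qquad \beta_e=\sqrt{\frac{c_e-3}2}.$$
Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $\sum_eM_e\|z_e\|/\beta_e$ over $\mathcal M$. Both are positive and finite.

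**Theorem 1** (Ticket size). *Let Assumption 1 hold, let $\Theta\sim\pi_S$, and fix $\eta>0$.*

1. *If $(\kappa_++\eta)k_m\le k=o(m)$, the top-$k$ ticket recovers the condensate.*
2. *If $k\le(\kappa_--\eta)k_m$, then w.h.p. the output of every set of $k$ filters is at distance at least $c(\eta)>0$ from $h$.*
3. *If $k=o(k_m)$, the norm and the output of a set of $k$ filters tend to zero, uniformly over such sets.*

**Assumption 2** (Nondegeneracy). *The vectors $z_e$ are linearly independent, and the unique $M\in\mathcal M$ has positive entries.*

Under Assumption 2 we have $\kappa_-=\kappa_+$, so the threshold is sharp. The baseline for comparison is the following.

**Proposition 2** (Full-network training and corrected LoFT). *Let $h\neq 0$, let Assumption 2 hold with $K$ prototypes, and let $\Theta\sim\pi_1$. The top $K$ filters converge, up to order, to $(\sqrt{M_e}\,e)_e$. In particular, they recover the condensate.*

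**Remarks.** Going from one worker to two changes the ticket size from a constant to order $\sqrt{m/\log m}$. The large filters of full-network training have no counterpart under LoFT, where every filter norm tends to zero.

A smaller ticket might still be useful if it held one copy of each prototype. To see when it does, define for $\tau>0$
$$\Gamma_e(\tau)=\frac{1+s}2-\frac{1-s}2\big(\tau\|z_e\|-\beta_e\big)_+^2,\qquad \tau_e=\frac{\beta_e+\sqrt{(1+s)/(1-s)}}{\|z_e\|}.$$
Thus $\tau_e$ is the zero of $\Gamma_e$. Put $\tau_*=\min_e\tau_e$ and $\gamma=\max_e\Gamma_e(\tau_*)$.

**Theorem 2** (Filter ranking). *Let Assumptions 1 and 2 hold, let $\Theta\sim\pi_S$, and fix $\tau,\eta>0$. The following hold w.h.p.*

1. *Uniformly over the filters with $k_m\|w_r\|^2\ge\tau$, we have $\theta_r/\|w_r\|=e+o(1)$ for some prototype $e$. We call such a filter a copy of $e$.*
2. *The number of these filters that are copies of $e$ is $m^{\Gamma_e(\tau)+o(1)}$ if $\tau<\tau_e$, and is zero if $\tau>\tau_e$.*
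3. *If $k\ge m^{\gamma+\eta}$, the top-$k$ ticket contains a copy of every prototype. If $k\le m^{\gamma-\eta}$, it contains only copies of prototypes with $\tau_e>\tau_*$.*

**Remarks.** The exponent $\gamma$ is positive unless all the $\tau_e$ coincide. Apart from that case, the ranking begins with polynomially many duplicates and omits some feature entirely. These are the positions that the filter distance of Wang et al. weights most heavily.

The omission can be permanent. Let $\mathbf i_0,\dots,\mathbf i_{2p}$ be the standard basis of $\mathbb R^{2p+1}$, with $p\ge4$. For a brightness ratio $\xi>1$, consider two images:
$$\mathbf x_1^{(j)}=\mathbf i_0+\mathbf i_j,\qquad \mathbf x_2^{(j)}=\xi(\mathbf i_0+\mathbf i_{p+j}),\qquad y=(1,-1).\tag{3}$$

**Theorem 3** (Fine-tuning). *Take the data (3), sufficiently small $\lambda,\rho$, and $S$ as in Assumption 1. Then Assumptions 1 and 2 hold, with two prototypes of order $p$. With $\beta=\sqrt{(p-3)/2}$,*
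$$\gamma=\frac{1+s}2-\frac{1-s}2\left(\frac{\beta+\sqrt{(1+s)/(1-s)}}{\xi}-\beta\right)_+^2>0 .$$
*Under $\pi_1$, the top-$2$ ticket has loss $\frac12\|f-y\|^2=O(\lambda^2+\rho^2)+o(1)$. Under $\pi_S$, for fixed $\eta>0$ and $k\le m^{\gamma-\eta}$, w.h.p. every subgradient flow of $F$ started at the top-$k$ ticket has loss at least $1/2$ at all times.*

For large $\xi$ we get $\gamma=(1+s)/2$, which matches the exponent in Theorem 1. When $S$ is fixed, $p=5$ and $\xi=2$ suffice.

**Theorem 4** (Pretraining length). *There is an absolute constant $C_0$ with the following property. For any dataset and $1\le S\le m$, start (2) from independent $\mathcal N(0,I/m)$ filters. Then*
$$\sup_{t\ge m^{C_0nd}}\|\mathrm{Law}(\Theta(t))-\pi_S\|_{\rm TV}\to0.$$
*Hence Theorems 1–3 and Proposition 2 hold for $\Theta(t)$ at any such time.*

All proofs are in the appendix.

## 6 Related Work

Liao and Kyrillidis (2022) and Wang et al. (2022) analyze subnetwork training in the kernel regime. Shulgin and Richtárik (2024) identify its bias on quadratics. Chizat et al. (2025) and Maass and Chizat (2026) derive feature-learning limits of dropout over bounded time horizons. In the phase diagram of Chizat et al., the dropout penalty disappears once the subnetwork width diverges. That width diverges in our setting too, yet the penalty determines the long-run ticket. Mianjy et al. (2018) show that the penalty equalizes norms in linear networks.

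Our dual problem builds on Bach (2017) and Pilanci and Ergen (2020). Liang et al. (2026) show that noisy training concentrates ReLU neurons on finitely many *directions*. Pruning depends on a finer quantity, namely how many filters share each direction and with which norms.

The phenomenon in Proposition 2 is not ours. Van Meegen and Sompolinsky (2024) predicted a few outlier neurons in ReLU posteriors, and arXiv:2612.35680 studies condensation of hidden units with statistical-physics methods. Kobialka et al. (2026) study how posteriors share weight among duplicate neurons. We prove the baseline with the standard one-big-jump argument.

The closest analogue of Theorem 1 that we know is the splitting of a condensate in zero-range processes with a cutoff (Schwarzkopf et al., 2008). Theorem 4 uses canonical paths with a complementary encoding. The idea of keeping such paths balanced is due to Morris and Sinclair (2004).

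## 7 Conclusion and Discussion

In our model, LoFT learns the condensate but spreads it over order $\sqrt{Sm/\log m}$ filters. Both extra width and extra workers enlarge the ticket. Under nondegeneracy, removing each filter's interaction with itself restores a ticket of constant size.

The results concern one hidden layer, fixed data, isotropic noise and tickets that are not rewound. The time exponent grows with $nd$, and failure after fine-tuning is proved only for the data (3). Deep networks and long local training between synchronizations remain open.

## References

- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Chizat, Marion, Yesbay (2025). Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.
- Frankle, Carbin (2019). The lottery ticket hypothesis. *ICLR*.
- Kobialka et al. (2026). On the interplay of priors and overparametrization in Bayesian neural network posteriors. arXiv:2603.22030.
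- Liang, Jacobs, Montúfar (2026). Implicit bias of SGD in multivariate ReLU networks. arXiv:2607.03613.
- Liao, Kyrillidis (2022). On the convergence of shallow neural network training with randomly masked neurons. *TMLR*.
- Maass, Chizat (2026). Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761.
- Mianjy, Arora, Vidal (2018). On the implicit bias of dropout. *ICML*.
- Morris, Sinclair (2004). Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*
- Pilanci, Ergen (2020). Neural networks are convex regularizers. *ICML*.
- Schwarzkopf, Evans, Mukamel (2008). Zero-range processes with multiple condensates. *J. Phys. A*.
- Shulgin, Richtárik (2024). Towards a better theoretical understanding of independent subnetwork training. *ICML*.
- Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks (2026). arXiv:2612.35680.
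- van Meegen, Sompolinsky (2024). Coding schemes in neural networks learning classification tasks. arXiv:2406.16689.
- Wang, Dun, Liao, Jermaine, Kyrillidis (2022). LoFT: Finding lottery tickets through filter-wise training. arXiv:2210.16169.

## A Detailed Mathematical Formulation

Constants $c,C>0$ do not depend on $m$. Write $U=U_q$ and $\hat z_e=z_e/\|z_e\|$.

### A.1 Cells

This subsection applies to any $q\in\mathcal K$. Cut $\mathbb R^d$ into finitely many simplicial cones $\mathcal C$ on which $\psi$ is linear. A *cell* is a set $\{(\varsigma\alpha,w):\alpha\ge0,\ w\in\mathcal C\}$ with $\varsigma=\pm1$. On it, write $\varsigma\psi(w)=Aw$.

Let $v=A^\top q$, and let $\bar v$ be the projection of $v$ on $\mathcal C$. For the generators $o_1,\dots,o_d$ of $\mathcal C$, set $\mu_l=\langle\bar v-v,o_l\rangle$. The projection satisfies $\mu_l\ge0$ and $\langle\bar v-v,\bar v\rangle=0$. Hence $\|\bar v\|^2=\langle v,\bar v\rangle\le\|\bar v\|$, and $U$ is a sum of three nonnegative terms:
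$$U=\tfrac12\|w-\alpha\bar v\|^2+\tfrac12\alpha^2(1-\|\bar v\|^2)+\alpha\langle\bar v-v,w\rangle.\tag{4}$$

If $\|\bar v\|<1$, then $U\ge c\|\theta\|^2$ on the cell, and we call it *inactive*.

Otherwise $e=(\varsigma,\bar v)$ is the only prototype in the cell, and we call it a *cell of $e$*. In particular, there are finitely many prototypes. The set defining $c_e$ meets $\mathcal C$ in the face spanned by $\{o_l:\mu_l=0\}$. So $c_e$ is the minimum of $\#\{l:\mu_l>0\}$ over the cells of $e$.

On a cell of $e$, use the coordinates $x=\alpha^2\|z_e\|$ and $\zeta=\alpha(w-\alpha w_e)=\sum_l\zeta_lo_l$. Then
$$\phi=x\hat z_e+A\zeta,\qquad U=\frac{\|\zeta\|^2}{2\alpha^2}+\sum_l\mu_l\zeta_l,\qquad d\theta\propto x^{-(d+1)/2}\,dx\,d\zeta.\tag{5}$$
Membership in the cell forces $\zeta_l\ge0$ whenever $\mu_l>0$, and it is guaranteed if all $\zeta_l\ge0$. Also $\|\theta-\alpha e\|\le\sqrt{2U}$. Setting $x=0$ on inactive cells, we have everywhere
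$$\|\theta\|^2\le C(x+U),\qquad\|\phi-x\hat z_e\|\le C\|\theta\|\sqrt U.\tag{6}$$

Integrating out $\zeta$ shows that the $x$-marginal of $e^{-U/4}d\theta$ on the cells of $e$ is at most $Cx^{-(c_e+1)/2}$ for $x\ge1$. This measure is finite on $\{x\le1\}$.

For lower bounds, fix a cell attaining $c_e$. For $1\le\Delta\le X$, define the *box* $Q_e(X,\Delta)$ by
$$x\in[X,X+\Delta],\qquad \zeta_l\in[0,1]\text{ if }\mu_l>0,\qquad\zeta_l\in[0,\sqrt X]\text{ otherwise}.$$
On the box $U=O(1)$. Hence $e^{-U}d\theta$ is comparable there to a uniform measure in $(x,\zeta)$ of mass $\Delta X^{-(c_e+1)/2}$.

### A.2 Proof of Proposition 1

The function $\Lambda$ is convex, lower semicontinuous and nonnegative, with $\Lambda(0)=0$. So (1) has a unique maximizer $q$, and $\Lambda(q)<\infty$.

**Second moment.** For $t\in(0,1)$, let $\mathbb E_t$ denote expectation under the law proportional to $e^{-U_{tq}}$. Objective (1) is nondecreasing along $t\mapsto tq$, so $\rho\,\mathbb E_t\langle q,\phi\rangle\le\|q\|\|y\|$. Integration by parts and 2-homogeneity give
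$$\mathbb E_t\|\theta\|^2=d+1+2t\,\mathbb E_t\langle q,\phi\rangle\le C.$$
Since $\Lambda(tq)\le\Lambda(q)$, Fatou's lemma yields $\mathbb E_\nu\|\theta\|^2<\infty$. Therefore $X\nu(Q_e(X,X))\to0$ as $X\to\infty$, which forces $c_e\ge4$.

**Representation of $h$.** Take $q'=tq''$ with $q''\in\mathcal K$ and $0<t<1$, so that $\Lambda(q')<\infty$. The derivative of $\Lambda$ at $q$ toward $q'$ is $\langle q'-q,b\rangle$. Optimality gives $\langle q'-q,h\rangle\le0$, and so $\sup_{\mathcal K}\langle\cdot,h\rangle=\langle q,h\rangle$.

The set $\mathcal K$ is the polar of $\mathcal A=\mathrm{conv}\{\pm\psi(w):\|w\|=1\}$. By the bipolar theorem, $h\in\langle q,h\rangle\mathcal A$. Pairing such a representation with $q$ shows that it uses only prototypes. Every $M\in\mathcal M$ satisfies $\sum_eM_e=\langle q,h\rangle$, so $\mathcal M$ is compact.

Conversely, suppose some $q\in\mathcal K$ has all orders at least $4$ and its associated $h$ lies in the cone of the $z_e$. Then $q$ maximizes (1), because $\Lambda(q')\ge\Lambda(q)+\langle b,q'-q\rangle$.

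**Optimality.** Since $U\ge0$, every network satisfies
$$F\ge\tfrac12\|f-y\|^2+\lambda\langle q,f\rangle\ge\lambda\langle q,y\rangle-\tfrac{\lambda^2}2\|q\|^2.$$
The network in the statement exceeds the last expression by $\frac12\|h-y+\lambda q\|^2=\frac12\rho^2\|b\|^2$.

**Small $\rho$.** Let $q_0$ be the noiseless maximizer. The order condition gives $\Lambda(q_0)<\infty$, and strong concavity gives $\frac\lambda2\|q-q_0\|^2\le\rho\Lambda(q_0)$.

Both $\bar v$ and $\mu_l$ are continuous in $q$. Near $q_0$, each cell therefore has either $\|\bar v\|\le1-c$, or four slopes $\mu_l\ge c$. In the first case $U\ge c\|\theta\|^2$. In the second, (4) gives $\int_{\mathcal C}\|\theta\|^2e^{-U}dw\le C(1+\alpha)^{-2}$. As $\Lambda\ge0$, the vector $b$ is bounded. ∎

We record a consequence. For $j\in\{0,1\}$ and $X\ge1$,
$$\int_{\text{cells of }e,\ x\ge X}\|\theta\|^{2j}e^{2U/3}\,d\nu\le CX^{j-1-\beta_e^2},\qquad \nu(\|\theta\|^2>X)\le CX^{-3/2}.\tag{7}$$

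### A.3 Rescaling

Let $B=m/\rho$ and $\varepsilon=(S-1)/(\lambda B)$. **From now on all weights are multiplied by $\sqrt B$**, except in the proof of Theorem 3. Then $\pi_S\propto e^{-H}$, where
$$H=\sum_r\Big(\tfrac12\|\theta_r\|^2+\tfrac\varepsilon2\|\phi_r\|^2\Big)+\frac{\|\sum_r\phi_r-By\|^2}{2\lambda B},\qquad\phi_r=\phi(\theta_r).\tag{8}$$
Under Assumption 1, set
$$L=\log(m/S),\qquad x_0=\sqrt{L/\varepsilon},\qquad\delta=\sqrt{\varepsilon L}.$$
Then $L\asymp\log m$, $\delta x_0=L$ and $k_m=B/x_0$. Both $x_0$ and $1/\delta$ equal $e^{L/2+o(L)}$.

## B The Law of One Filter

For $g\in\mathbb R^n$, let $Y_g=\langle g,\phi\rangle-\frac\varepsilon2\|\phi\|^2$, and let $\nu_g\propto e^{Y_g}\nu$ have expectation $\mathbb E_g$. Write $u_e(g)=\langle g,\hat z_e\rangle/\delta$.

### B.1 Upper and lower estimates

**Lemma 1.** *Suppose $\|g\|^2=o(\delta)$ and $u_e(g)\le\kappa\beta_e+o(1)$ for all $e$, with $\kappa\in(0,1]$ fixed. For large $m$, we have $Y_g+\|\theta\|^2/x_0\le U/2$ on inactive cells. On the cells of $e$,*
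$$Y_g+\frac{\|\theta\|^2}{x_0}\le\frac U2+(\kappa\beta_e+o(1))\,\delta x-\frac\varepsilon2\,x\min(x,\varepsilon^{-2/3}).\tag{9}$$

*Proof.* The inactive case follows from $U\ge c\|\theta\|^2$. Otherwise put $\bar x=\min(x,\varepsilon^{-2/3})$. Use $\|\phi\|^2\ge2\bar x\langle\hat z_e,\phi\rangle-\bar x^2$ and $\|\zeta\|\le C\sqrt{xU}$ to get
$$Y_g\le x\langle g,\hat z_e\rangle-\tfrac\varepsilon2x\bar x+C(\|g\|+\varepsilon^{1/3})\sqrt{xU}.$$
The last term is at most $U/4+o(\delta)x$. By (6), so is $\|\theta\|^2/x_0$. ∎

For $x=ux_0\le\varepsilon^{-2/3}$, the right side of (9) equals
$$U/2+L\big[(\kappa\beta_e+o(1))u-u^2/2\big].$$
Let $\mathcal G=\{U\le L^2,\ x\le Lx_0\}$. By (7) and (9), its complement contributes $m^{-\omega(1)}$ to every fixed moment of $e^{Y_g+\|\theta\|^2/x_0}\nu$.

For a lower bound, fix $u>0$ and take any $g$ with $u_e(g)\ge0$. By (5), on $Q_e(ux_0,\varepsilon^{-1/2})$ the measure $e^{Y_g}\nu$ dominates a uniform measure in $(x,\zeta)$ of mass
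$$x_0^{-1}\exp\Big(L\big[u\,u_e(g)-\tfrac12u^2-\tfrac12\beta_e^2\big]-C\|g\|\sqrt{x_0}-o(L)\Big).\tag{10}$$

### B.2 Centering

Let $g$ maximize the smooth, strongly concave function
$$\Psi(g)=\langle g,h+\rho b\rangle-\tfrac\lambda2\|g\|^2-\rho\log\mathbb E_\nu e^{Y_g}.$$
Then $\rho\,\mathbb E_g\phi=y-\lambda(q+g)$. Completing the square in (8) gives
$$\pi_S=Z^{-1}G\,\nu_g^{\otimes m},\qquad G=\exp\Big(-\frac{\|\sum_r(\phi_r-\mathbb E_g\phi)\|^2}{2\lambda B}\Big).\tag{11}$$

**Lemma 2.** *We have $\mathbb E_g\|\theta\|^2\le C$, $\ \mathbb E_\nu e^{Y_g}\to1$, $\ \|g\|^2=o(\delta)$ and $u_e(g)\le\beta_e+o(1)$. Under Assumption 2, $u_e(g)\to\beta_e$.*

*Proof.* Linear programming duality gives
$$V:=\min_{M\in\mathcal M}\sum_e\beta_e\|z_e\|M_e=\max\{\langle g',h\rangle:\langle g',\hat z_e\rangle\le\beta_e\text{ for all }e\}.$$

*Lower bound on $\Psi(g)$.* Take a maximizer $g'$ and put $g^*=\kappa\delta g'$ with $0<\kappa<1$. On $\{x,U\le1/\delta\}$ we have
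$$e^{Y_{g^*}}\le1+\langle g^*,\phi\rangle+C\delta^2\|\theta\|^4.$$
By (7), this integrates to at most $1+\langle g^*,b\rangle+O(\delta^{3/2})$. By (7) and (9), the complement contributes at most
$$m^{-\omega(1)}+C\sum_e\delta^{1+\beta_e^2}e^{L(\kappa^2\beta_e^2/2+o(1))}=o(\delta).$$
So $\Psi(g^*)\ge\kappa V\delta-o(\delta)$. Letting $\kappa\uparrow1$ gives $\Psi(g)\ge V\delta-o(\delta)$.

*Upper bound on $\Psi(g)$.* Apply Jensen's inequality on $\{\|\theta\|^2\le\varepsilon^{-1/2}\}$ and use (7). This gives
$$\log\mathbb E_\nu e^{Y_g}\ge\langle g,b\rangle-C\|g\|\varepsilon^{1/4}-C\varepsilon^{3/4}.$$
Consequently,
$$V\delta-o(\delta)\le\Psi(g)\le\langle g,h\rangle-\tfrac\lambda2\|g\|^2+C\|g\|\varepsilon^{1/4}+o(\delta).\tag{12}$$

*Moments.* By (12), $g$ is bounded, and hence so are $\mathbb E_\nu e^{Y_g}$ and $\mathbb E_g\phi$. Integration by parts gives
$$\mathbb E_g\big[\|\theta\|^2-2\langle q+g,\phi\rangle+2\varepsilon\|\phi\|^2\big]=d+1.$$
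Therefore $\mathbb E_g\|\theta\|^2\le C$.

*Conclusion.* The moment bound shows that the mass (10) at $u=\beta_e$ is at most $C/x_0$. Thus
$$\delta u_e(g)\le\delta\beta_e+C\|g\|\varepsilon^{1/4}+o(\delta),$$
which is also trivially true when $u_e(g)<0$. It follows that $\langle g,h\rangle\le V\delta+C\|g\|\varepsilon^{1/4}+o(\delta)$.

Since $\varepsilon^{1/2}=o(\delta)$, inequality (12) now gives $\|g\|^2=o(\delta)$, $\ u_e(g)\le\beta_e+o(1)$ and $\langle g,h\rangle/\delta\to V$. Under Assumption 2, the last limit reads $\sum_eM_e\|z_e\|(u_e(g)-\beta_e)\to0$ with all $M_e>0$. Hence $u_e(g)\to\beta_e$.

Finally, $Y_g\to0$ locally uniformly and the laws $\nu_g$ are tight, so $\mathbb E_\nu e^{Y_g}\to1$. ∎

## C Proof of Theorem 1 in Main Text

**Lemma 3.** *$Z\ge e^{-o(k_m)}$.*

*Proof.* Partition $\mathcal G$ according to the grid cube of side $\Delta=\varepsilon^{-1/2}/L$ that contains $\phi$, and add the class $\mathcal G^c$. There are $N\le L^C$ classes, with $\nu_g$-probabilities $P_j$.

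Let $(n_j)$ be a most likely vector of class counts. It has probability at least $(m+1)^{-N}$ and satisfies $P_in_j\le P_j(n_i+1)$. Summing over $i$ gives $n_j\le(m+N)P_j$. Hence $\sum_j|n_j-mP_j|\le2N$, and no filter lies in $\mathcal G^c$.

Condition on these counts and on the class of each filter. The centered sum in (11) then has mean of norm at most $L^Cx_0$. Its total variance is at most
$$C\Delta\sum_jn_j\,\mathbb E_g\big[\|\phi\|\mid j\big]\le Cm\Delta.$$
Since $x_0^2/B\le\lambda L$, Jensen's inequality gives $-\log Z\le L^C+C\Delta$. This is $o(k_m)$, because $k_m\ge\varepsilon^{-1/2}/(\lambda\sqrt L)$. ∎

As $G\le1$, any event of $\nu_g^{\otimes m}$-probability $e^{-ck_m}$ is negligible under $\pi_S$.

**Location of the mass.** Fix a small $\eta'>0$ and a large constant $T$. Define
$$\mathcal D_e=\Big\{\big\|\theta/\sqrt{x_0}-\sqrt{\beta_e/\|z_e\|}\,e\big\|\le\eta'\Big\},\qquad\mathcal D=\bigcup_e\mathcal D_e,$$
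$$R(\theta)=\|\theta\|^2\,\mathbb I\{\|\theta\|^2>T,\ \theta\notin\mathcal D\}.$$
We claim that
$$\lim_{T\to\infty}\limsup_m\ \mathbb E_g\big[Re^{R/x_0}\big]=0.\tag{13}$$
On $\{x\le1/\delta\}$, (9) bounds the integrand with respect to $\nu$ by $C\|\theta\|^2e^{U/2}\,\mathbb I\{\|\theta\|^2>T\}$, and dominated convergence applies. The set $\mathcal G^c$ is negligible. At the remaining points outside $\mathcal D$, we have $|x/x_0-\beta_e|\ge c\eta'$. By (7) and (9), they contribute at most
$$C\sum_e\delta^{\beta_e^2}e^{L(\beta_e^2-c^2\eta'^2+o(1))/2}\to0 .$$
This proves (13).

We know that $\rho\,\mathbb E_g\phi\to h+\rho b$ and that $\nu_g\to\nu$ on bounded sets. So (13) implies $\rho\,\mathbb E_g[\phi;\mathcal D]\to h$. Also $m\nu_g(\mathcal D)\le Ck_m$, by Lemma 2.

**Concentration.** Choose $T$ so that $\mathbb E_ge^{R/x_0}\le1+\eta'/(2\rho x_0)$ for large $m$. Under $\nu_g^{\otimes m}$, Markov's inequality bounds the probability of $\sum_rR(\theta_r)>\eta'B$ by $e^{-\eta'k_m/2}$. The number $N_e$ of filters in $\mathcal D_e$ differs from its mean by more than $\eta'k_m$ with probability at most $2e^{-ck_m}$.

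Put $\hat M_e=N_e\beta_e/(\|z_e\|k_m)$. Then w.h.p. under $\pi_S$,
$$\sum_rR(\theta_r)\le\eta'B,\qquad\sum_e\hat M_ez_e=h+O(\eta').$$
Pairing with $q$ gives $\sum_e\hat M_e=\langle q,h\rangle+O(\eta')$. By compactness, $\hat M$ approaches $\mathcal M$ as $\eta'\to0$. For small $\eta'$, therefore,
$$\kappa_--\eta/2\ \le\ \sum_eN_e/k_m\ \le\ \kappa_++\eta/2.$$

**Tickets.** In the original scale, we now have three facts.

- The filters in $\mathcal D$ have total output $h+O(\eta')$, and half their total squared norm is $\langle q,h\rangle+O(\eta')$.
- Each filter in $\mathcal D$ has $\|w_r\|^2\asymp\|\theta_r\|^2\asymp1/k_m$, with constants independent of $\eta'$.
- Any $o(m)$ other filters have total squared norm at most $\eta'+o(1)$. At most $C\eta'k_m$ other filters outrank a member of $\mathcal D$.

In part 1, the ticket thus contains every filter in $\mathcal D$, and letting $\eta'\to0$ proves the claim.

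In part 2, a set $I$ of $k$ filters omits at least $\eta k_m/2$ filters of $\mathcal D$. Its output $f_I$ satisfies
$$\langle q,f_I\rangle\le\tfrac12\sum_{r\in I}\|\theta_r\|^2\le\langle q,h\rangle-c\eta+O(\eta').$$

In part 3, the total squared norm is at most $Ck/k_m+\eta'+o(1)$. ∎

## D Proof of Theorem 2 in Main Text

**Lemma 4.** *Under Assumption 2, for large $m$ we have $Z\ge m^{-C}$, and the one-filter marginal of $\pi_S$ is at most $2\nu_g$.*

*Proof.* Let $\chi$ be the characteristic function of $\phi-\mathbb E_g\phi$ under $\nu_g$, and let $t\sim\mathcal N(0,I/(\lambda B))$. Then $Z=\mathbb E\chi(t)^m$. The density of the marginal with respect to $\nu_g$ is at most $\mathbb E|\chi(t)|^{m-1}/Z$.

Decompose $t=t_\parallel+t_\perp$ along $\mathrm{span}\{z_e\}$ and its orthogonal complement. The event $\|t_\perp\|>m^{-0.49}$ has probability $m^{-\omega(1)}$.

Suppose $\sqrt{x_0}\|t_\parallel\|>m^{-0.49}$. Some prototype $e$ has $|\langle t,\hat z_e\rangle|\ge c\|t_\parallel\|$. By (10) at $u=\beta_e$ and Lemma 2, $\nu_g$ has a component of mass $m^{-o(1)}/x_0$ on which $\phi=x\hat z_e+A\zeta$. On that component, $x$ is uniform on an interval of length $\varepsilon^{-1/2}$ and independent of $\zeta$. Hence
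$$|\chi(t)|\le1-m^{-o(1)}x_0^{-1}\min\big(1,\|t_\parallel\|^2/\varepsilon\big)\le1-m^{-0.98-o(1)}.$$
So $|\chi(t)|^{m-1}=m^{-\omega(1)}$ in this region.

In the remaining region, (6) gives $|\langle t,\phi\rangle|\le m^{-0.49}L^C\|\theta\|$ on $\mathcal G$. Also $\|\theta\|\le m^{1/4+o(1)}$ on $\mathcal G$. Since $\mathbb E_g\|\theta\|^2\le C$,
$$v(t):=\mathrm{Var}_g\langle t,\phi\rangle\le m^{-0.98+o(1)},\qquad\mathbb E_g|\langle t,\phi\rangle|^3\le m^{-1.22+o(1)}.$$
Thus both $\chi(t)^m$ and $|\chi(t)|^{m-1}$ equal $(1+o(1))e^{-mv(t)/2}$, uniformly in this region. The Gaussian integral of this positive function is at least $m^{-C}$, already from $\|t\|\le1/m$. Both claims follow. ∎

By Lemma 4, w.h.p. every filter lies in $\mathcal G$. The height condition in the theorem reads $\|w\|^2\ge\tau x_0$ after rescaling. A filter in $\mathcal G$ satisfying it lies in a cell of some $e$ and equals $\alpha e+O(L)$. This proves part 1.

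Such a filter has $x/x_0\ge\tau\|z_e\|-o(1)$. Bound its probability above using (7) and (9). Bound it below using (10), with $u$ slightly larger than $\max(\tau\|z_e\|,\beta_e)$. The two bounds match:
$$m\,\nu_g\big(\mathcal G\cap\{\text{cell of }e,\ \|w\|^2\ge\tau x_0\}\big)=\frac m{x_0}\,e^{-\frac L2(\tau\|z_e\|-\beta_e)_+^2+o(L)}=m^{\Gamma_e(\tau)+o(1)}.$$

Markov's inequality and the marginal bound give the upper bounds in part 2. If $\Gamma_e(\tau)>0$, the count falls below half its mean with $\nu_g^{\otimes m}$-probability $e^{-m^{\Omega(1)}}$. Since $\pi_S\le m^C\nu_g^{\otimes m}$, the lower bound follows.

For part 3, apply part 2 just below and just above $\tau_*$, and use the continuity of $\Gamma_e$. ∎

## E Comparison with Full-Network Training

### E.1 Proof of Proposition 2

Completing the square gives
$$\pi_1=Z_1^{-1}G_1\,\nu^{\otimes m},\qquad G_1=\exp\Big(-\frac{\|\sum_r(\phi_r-b)-Bh\|^2}{2\lambda B}\Big).$$
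Call a filter *big* if $\|\theta\|^2>m^{0.9}$. By (7), this has $\nu$-probability $O(m^{-1.35})$.

**Lower bound on $Z_1$.** By (6) and (7), $x$ has finite mean and $\phi-x\hat z_e$ has finite variance. So with probability at least $1/2$, a given set of $m-K$ filters contains no big filter and has centered sum $\sum_eo(m)\hat z_e+O(\sqrt m)$.

Place the remaining $K$ filters in boxes $Q_e(X_e,\sqrt m)$, one for each prototype. Choose $X_e=BM_e\|z_e\|+o(m)$ to cancel the $o(m)$ terms. Then $G_1\ge c$. Different choices of the $K$ indices give disjoint events, so
$$Z_1\ge c\,m^K\prod_em^{-c_e/2}.$$

**Big filters carry the condensate.** For a large constant $K_0$, each of the following events has $G_1\nu^{\otimes m}$-mass $o(Z_1)$.

- There are more than $K_0$ big filters.
- Some filter has $U>\log^2m$.
- The sum over filters that are not big differs from $mb$ by more than $m^{0.95}$. This uses Bernstein's inequality.
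- $\|\sum_r(\phi_r-b)-Bh\|>m^{0.6}$.

By linear independence, w.h.p. the big filters in cells of $e$ satisfy $\sum x=BM_e\|z_e\|+o(m)$. So each prototype has a filter with $x\in[cm,Cm]$.

**There is no further big filter.** On this range of $x$, (5) bounds the density of $\nu$ by a function of $\zeta$ alone, with integral $O(m^{-(c_e+1)/2})$. Integrating $G_1$ over the $K$ heights gives $O(m^{K/2})$. Configurations with these $K$ filters and one more big filter therefore have mass at most
$$Cm^{K+1-1.35}\prod_em^{-c_e/2}=o(Z_1).$$
Hence w.h.p. there is exactly one big filter for each prototype, and it equals $\sqrt B(\sqrt{M_e}\,e+o(1))$. ∎

### E.2 Proof of Theorem 3

**Prototypes.** Write $w=(w^0,\dots,w^{2p})$, and let
$$\Phi(w)=\sum_{1\le j\le p}\sigma(w^0+w^j)-\sum_{j>p}\sigma(w^0+w^j).$$
Maximize $\Phi(w)-\|w\|^2/2$ at fixed $w^0=t$. The value is at most $p/2$ for $t\le0$. It equals $p(t+\frac12-\frac{t^2}2)-\frac{t^2}2$ on $[0,1]$, and $p-\frac{t^2}2$ for $t\ge1$.

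So the unique maximizer $w^*$ has $t=p/(p+1)$, with $w^j=1$ for $1\le j\le p$ and $w^j=-t$ for $j>p$. By homogeneity, $w_+=w^*/\|w^*\|$ uniquely maximizes $\Phi$ on the unit sphere, with value $\Phi_*=\|w^*\|$. Near $w_+$,
$$\Phi(w)-\langle w^*,w\rangle=-\sum_{j>p}\big[\sigma(w^0+w^j)-t(w^0+w^j)\big].$$
Since $0<t<1$, this vanishes exactly on a subspace of codimension $p$. The analysis of $-\Phi$ is symmetric.

Thus $q=(1,-1/\xi)/\Phi_*$ lies in $\mathcal K$ and has two prototypes, both of order $p$, with
$$z_+=(\Phi_*,0),\qquad z_-=(0,-\xi\Phi_*).$$
For small $\lambda$ and $\rho$, the vector $y-\lambda q-\rho b$ lies in the interior of their cone. By the converse in Section A.2, this $q$ maximizes (1), so both assumptions hold.

We have $\tau_*=\tau_-=\tau_+/\xi$, which gives the formula for $\gamma$. By Proposition 2, the top-2 ticket under $\pi_1$ has limiting loss $\frac12\|\lambda q+\rho b\|^2$.

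**Fine-tuning.** By Theorem 2, every filter of the LoFT ticket is a copy of $(1,w_+)$. By Theorem 1, the ticket's output is $o(1)$. A subgradient flow satisfies, almost everywhere,
$$\dot a_r=\langle y-f,\psi(w_r)\rangle-\lambda a_r,\qquad\dot w_r=a_r\sum_{i,j}(y_i-f_i)\,\sigma'_{rij}\,\mathbf x_i^{(j)}-\lambda w_r,$$
where $\sigma'_{rij}\in\partial\sigma(\langle w_r,\mathbf x_i^{(j)}\rangle)$. In particular, $e^{2\lambda t}(\|w_r\|^2-a_r^2)$ is constant.

Consider the flow until the first time some $a_r$ vanishes. Up to then, $f_2\ge0$. Whenever $f_1\ge1$, both residuals are nonpositive. All patches have nonnegative inner products, so at such times every $a_r$ and every activation is nonincreasing. Hence $f_1$ never exceeds $1$.

The vector $w_+$ is orthogonal to the patches of image 2 and has positive inner product with those of image 1. So $e^{\lambda t}\langle w_r,w_+\rangle$ is nondecreasing, and
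$$e^{2\lambda t}a_r(t)^2\ge\langle w_r(0),w_+\rangle^2-\|w_r(0)\|^2+a_r(0)^2=(1-o(1))\,a_r(0)^2>0.$$
Therefore no $a_r$ ever vanishes. It follows that $f_2\ge0$ at all times, while $y_2=-1$. ∎

## F Proof of Theorem 4 in Main Text

### F.1 Balanced paths

A *pattern* is an element of $\{0,1,*\}^N$. A vector *matches* a pattern if they agree outside the stars.

**Lemma 5.** *For $N\le m$ there is a family of $m^{O(n)}$ patterns, each with at most $n+1$ stars, with the following property. For any $\Delta_1,\dots,\Delta_N\in\mathbb R^n$ with mean $\bar\Delta$, the polytope*
$$\mathcal P=\Big\{\tau\in[0,1]^N:\sum_r\tau_r(\Delta_r-\bar\Delta)=0\Big\}$$
*contains a path from $\mathbf 0$ to $\mathbf 1$ made of $m^{O(n)}$ segments, each matching a pattern of the family.*

*Proof.* Halve $[N]$ repeatedly, reaching singletons at level $\lceil\log_2N\rceil$. Let $\mathcal P_j$ consist of the points of $\mathcal P$ that are constant on the level-$j$ blocks.

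The pattern of an edge of $\mathcal P_j$ records the coordinates that are identically $0$ or identically $1$ on it. At most $n+1$ blocks are starred, because $\mathcal P_j$ is a cube cut by $n$ equations.

We construct an edge path in $\mathcal P_j$ with at most $9^{(n+1)j}$ edges. Its patterns will lie in a family of at most that size, independent of the $\Delta_r$. The polytope $\mathcal P_0$ is a single edge.

Given the path at level $j$, replace each vertex by a vertex of the smallest face of $\mathcal P_{j+1}$ containing it. For each old edge, the points of $\mathcal P_{j+1}$ that match its pattern form a face containing both new endpoints. This face has at most $2(n+1)$ free blocks, and hence at most $9^{n+1}$ vertices. Join the endpoints by a simple edge path in it.

Each new pattern arises by relabeling the free blocks, which can be done in at most $9^{n+1}$ ways. This completes the induction. ∎

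### F.2 A weak Poincaré inequality

**Lemma 6.** *For every fixed $T>0$, all large $m$ and all bounded $v$ of finite energy,*
$$\mathrm{Var}_{\pi_S}v\le m^{O(nd)}\int\|\nabla v\|^2d\pi_S+e^{-Tm}\|v\|_\infty^2,$$
*with an absolute constant in the exponent.*

*Proof.* We have $H\ge\|\Theta\|^2/2$ everywhere, and $H\le Cm$ on the unit cube. So for a large constant $T'$, the set $\Omega=\{H\le T'm\}$ satisfies $\pi_S(\Omega^c)\le e^{-Tm}/4$.

Tile the parameter space by lattice cubes of side $m^{-3}$. Where $\|\Theta\|^2=O(m)$, we have $\|\nabla H\|=O(m^{3/2})$, so $H$ varies by $O(1)$ on a cube. Let $X,X'$ be lattice points whose cubes meet $\Omega$.

*The path.* Choose $n+1$ *spare* indices with $\|X_r\|^2+\|X'_r\|^2\le C$. First shrink these filters of $X$ to zero. This changes $H$ by $O(1)$.

Apply Lemma 5 to $\Delta_r=\phi(X'_r)-\phi(X_r)$ on the other indices. Represent $\tau$ by the filters $\sqrt{1-\tau_r}\,X_r$ and $\sqrt{\tau_r}\,X'_r$. An unstarred index needs only its own slot. A starred index keeps the first filter in its own slot and the second in a spare slot.

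Between segments, first release and then assign spare slots as needed. To move a filter $\theta$ to an empty slot, use the pair $(\theta\cos t,\theta\sin t)$ for $t\in[0,\pi/2]$. This preserves the output and never raises $H$ above its initial value. Finally, grow the spare filters of $X'$ from zero.

*The encoding.* For a point $P$ of the path, let $P'$ represent $\mathbf 1-\tau$ in the same way. In the first and last stages, take $P'=X'$ and $P'=X$ respectively.

In the middle stage, the outputs of $P$ and $P'$ are complementary convex combinations of the outputs at the two ends of that stage. The last term of (8) is convex in the output. The one-filter term $J$ of (8) satisfies $J(\sqrt\tau\theta)\le\tau J(\theta)$. Hence, throughout the path,
$$H(P)+H(P')\le H(X)+H(X')+C.\tag{14}$$

Round $P$ and $P'$ to the lattice, performing simultaneous jumps one at a time. This gives a nearest-neighbor path of $m^{O(n)}$ steps, and (14) still holds.

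Outside $O(n)$ spare or starred indices, $(P_r,P'_r)$ equals $(X_r,X'_r)$ or $(X'_r,X_r)$, as the pattern dictates. So $(X,X')$ is determined by $(P,P')$ together with a label. The label lists the stage, at most two patterns, the exceptional indices, and the values of $X$ and $X'$ there. There are $m^{O(nd)}$ labels.

*Congestion.* Let $\bar\pi(P)$ be the $\pi_S$-mass of the cube at $P$. By (14),
$$\sum_{(X,X')\text{ routed through }P}\bar\pi(X)\bar\pi(X')\le m^{O(nd)}\sum_{P'}\bar\pi(P)\bar\pi(P')\le m^{O(nd)}\bar\pi(P).$$

Let $\bar v$ denote Lebesgue averages over cubes. Cauchy–Schwarz along the paths gives
$$\sum_{X,X'}\bar\pi(X)\bar\pi(X')\big(\bar v(X)-\bar v(X')\big)^2\le m^{O(nd)}\sum_{P\sim P''}\bar\pi(P)\big(\bar v(P)-\bar v(P'')\big)^2,$$
where the right sum runs over the lattice edges used.

The Poincaré inequality on two adjacent cubes bounds the right side by $m^{O(nd)}\int\|\nabla v\|^2d\pi_S$. The same inequality on single cubes controls the variance within cubes. Pairs with a point outside $\Omega$ contribute at most $4\pi_S(\Omega^c)\|v\|_\infty^2$. ∎

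### F.3 Convergence

By the law of large numbers, the initialization satisfies $H\le Cm$ w.h.p. Condition on this event, and let $v_t$ be the density of the law at time $t$ with respect to $\pi_S$. Then $\|v_t\|_\infty\le\|v_0\|_\infty\le e^{C'm}$.

Lemma 6 with $T=2C'+1$ gives
$$\frac d{dt}\mathrm{Var}\,v_t=-2\lambda\int\|\nabla v_t\|^2d\pi_S\le-m^{-O(nd)}\big(\mathrm{Var}\,v_t-e^{-m}\big).$$
For a large absolute constant $C_0$ and all large $m$, it follows that $\mathrm{Var}\,v_t\le2e^{-m}$ whenever $t\ge m^{C_0nd}$. The total variation distance is at most $\sqrt{\mathrm{Var}\,v_t}$ plus the probability of the discarded event. ∎
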